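# One Spare Neuron: Limits of Weight-Spectrum Control in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) support their PC layer with an $O(\kappa^{2L}\log(1/\epsilon))$ bound for gradient descent on depth-$L$ linear networks whose layer spectra stay in intervals of ratio $\kappa$. We ask how much faster the *best* such weights can be. We consider $d$ inputs, $d$ outputs, hidden width $d+k$, whitened data and squared loss. Targets have condition number at most $\Gamma$, where $\Gamma\ge\max\{d,\kappa^2\}$, and we put $L_0=\lceil\log_\kappa\Gamma\rceil$. Let $\Phi_\Gamma$ be the smallest tangent-kernel condition number at a global minimizer with $\kappa$-conditioned layers, for the hardest target. We prove, with absolute constants, that

$$\Phi_\Gamma=\Theta\Big(\frac{\Gamma^2}{\kappa^2}\Big)\ \text{ if }k=0,\ L\ge L_0,\qquad \Phi_\Gamma=\Theta\Big(1+\frac{dL_0}{kL}\Big)\ \text{ if }k\ge1,\ L\ge140L_0.$$

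At depth $L_0+O(1)$ we have $\Phi_\Gamma\ge\kappa^{2L-O(1)}$ for all $k\le d-2$. The gap between $k=0$ and $k=1$ also appears in step counts. After a small change of target, a square network with well-conditioned layers can need $\Omega(\Gamma^2/\kappa^2)$ stable steps from every factorization of the old target. With one more neuron per hidden layer and $L\ge140L_0$, some factorization needs only $O(d\log(1/\epsilon))$. This fast convergence is local, and the factorization depends on the old target.

## 1 Introduction

Controlling the singular values of weight matrices has become a common way to stabilize training. The preconditioning (PC) layer of Wang et al. (2026) does so with a matrix polynomial. Its theoretical basis is a result on pyramidal linear networks. If the singular values of each layer stay in an interval $[\mu_l,\tau_l]\ni1$ with $\tau_l/\mu_l\le\kappa$, then gradient descent reaches loss $\epsilon$ in $O(\kappa^{2L}\log(1/\epsilon))$ steps. The hidden factor depends on the data and the initial loss, and is linear in $L$.

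That bound guards against the worst weights in the region. A target has many factorizations, however, and a better spectrum-control method might select a much faster one. Two questions follow.

> *(i) How fast can gradient descent converge at the best minimizer whose layers are all well-conditioned?*
>
> *(ii) How does the answer depend on width and depth?*

For the first question, we show that in square networks the constraint itself causes slow convergence. For the second, we show that this obstruction disappears at width $d+1$, once the depth exceeds the minimum by a constant factor. Here $\Gamma\ge\max\{d,\kappa^2\}$ bounds the target's condition number, $L_0=\lceil\log_\kappa\Gamma\rceil$, and the data are whitened.

- **A barrier at every minimizer.** For one explicit target, every square factorization with $\kappa$-conditioned layers has tangent-kernel condition number $\Omega(\Gamma^2/\kappa^2)$, whatever its depth. At depth $L_0+O(1)$, a bound $\kappa^{2L-O(1)}$ holds for all widths from $d$ to $2d-2$.
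- **A sharp width–depth law.** With $k\ge1$ spare neurons per hidden layer and $L\ge140L_0$, we construct minimizers with condition number $O(1+dL_0/(kL))$ for every target. We prove a matching lower bound for the hardest target.
- **Consequences for gradient descent.** The lower bounds limit the asymptotic rate of almost every constant-step run that converges to such a minimizer. We also separate widths $d$ and $d+1$ non-asymptotically, on the task of refitting a slightly changed target.

## 2 Motivation: From Weight Conditioning to Kernel Conditioning

**The model.** We write $\|\cdot\|$ for the spectral norm of a matrix, and $\operatorname{cond}(W)$ for the ratio of its extreme singular values. Parameters carry the Euclidean norm. Fix $d\ge2$, $k\ge0$ and $m=d+k$. Let $\theta=(W_1,\dots,W_L)$, where $W_1$ is $m\times d$, $W_L$ is $d\times m$, and the other layers are $m\times m$. For an invertible target $A\in\mathbb R^{d\times d}$, put

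$$F(\theta)=W_L\cdots W_1,\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)-A\|_F^2.$$

This is the setting of Wang et al. with data matrix $X=I_d$, and it satisfies both of their assumptions. For $\kappa>1$ let

$$\mathcal C_\kappa=\{\theta:\operatorname{cond}(W_l)\le\kappa\text{ for all }l\}.$$

Their regions $\mathcal R=\{\theta:\mu_l\le\sigma_{\min}(W_l),\ \|W_l\|\le\tau_l\}$, with $\mu_l\le1\le\tau_l$, lie in $\mathcal C_\kappa$ whenever all $\tau_l/\mu_l\le\kappa$.

**The tangent kernel.** Write $W_{j:i}=W_j\cdots W_i$, $B_l=W_{L:l+1}$ and $C_l=W_{l-1:1}$. Empty products are identities. The tangent kernel $K=DF\,DF^\top$ acts on $d\times d$ matrices and has quadratic form

$$K[E]=\sum_{l=1}^LK_l[E],\qquad K_l[E]=\|B_l^\top EC_l^\top\|_F^2 .$$

At a global minimizer, $K\succeq K_1\succ0$, and the eigenvalues of $K$ are the nonzero Hessian eigenvalues. So $\operatorname{cond}K$ governs the local rate of gradient descent.

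**Without the constraint there is no obstacle.** Take $k=0$, $W_1=\varepsilon A$ and $W_2=\varepsilon^{-1}I$. Then $K[E]=\varepsilon^{-2}\|E\|_F^2+\varepsilon^2\|EA^\top\|_F^2$, so $\operatorname{cond}K\to1$ as $\varepsilon\to0$. The same works at any depth. This factorization puts all the ill-conditioning in one layer, which a common cap $\kappa$ forbids.

**Doubling the width also works.** If $k\ge d$, then $A/\|A\|$ is a corner of an orthogonal $m\times m$ matrix (Halmos, 1950). All layers can then have condition number one, and $K$ is a multiple of the identity. The interesting range is $k<d$.

**The determinant as a bottleneck.** In a square network,

$$\log|\det F|=\sum_l\log|\det W_l|.$$

The left side is very sensitive to $F$ when $F$ is ill-conditioned. The right side is insensitive to well-conditioned layers. So the weights can move $F$ only slowly in the direction $F^{-\top}$. A spare neuron breaks this identity, and the next section exploits that.

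## 3 Fast Factorizations from Probes

We use the following assumption throughout.

**Assumption 1 (Ill-conditioned, representable targets).** $\Gamma\ge\max\{d,\kappa^2\}$ and $L\ge L_0:=\lceil\log_\kappa\Gamma\rceil$.

In this section $k\ge1$ and $L\ge140L_0$. Orthogonal factors of the target can be absorbed into $W_1$ and $W_L$ by an isometry of parameter space. Multiplying all layers by one scalar does not change $\operatorname{cond}K$. So we take

$$A=\operatorname{diag}(a_1,\dots,a_d),\qquad 1\le a_1\le\dots\le a_d\le\Gamma .$$

For the spare coordinates $d<i\le m$ put $a_i=1$. Let $\hat A=\operatorname{diag}(a_1,\dots,a_m)$, and let $\iota\in\mathbb R^{m\times d}$ embed the first $d$ coordinates. Set

$$H=\Gamma^{3/2},\quad N=\min\Big\{d,\Big\lfloor\frac L{140L_0}\Big\rfloor\Big\},\quad s=\Big\lfloor\frac L{5(N+13)}\Big\rfloor,\quad n=\Big\lceil\frac d{kN}\Big\rceil .$$

Since $1\le N\le d\le\Gamma$, these satisfy

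$$s\ge2L_0,\quad L\le140sN,\quad N\Gamma^2\le H^2,\quad nN\le2d,\quad n\le1+\frac{280dL_0}{kL}.\tag{1}$$

### 3.1 Probes

A *probe* is a run of layers whose product is the identity, but whose middle layers strongly influence selected rows of $F$. It is specified by a set $S\subseteq[d]$, an injection $\pi:S\to[m]\setminus S$ with $a_{\pi i}\le a_i$, and a number $\xi\in\{-1,0,1\}$.

Let $Z=\xi\sum_{i\in S}e_{\pi i}e_i^\top$, so that $Z^2=0$. Let $D$ be diagonal, with $D_{ii}=a_i/H$ on $S$ and $D_{ii}=1$ elsewhere. The probe applies each of the following matrices $s$ times, in this order:

$$I-Z/s,\qquad D^{1/s},\qquad I,\qquad D^{-1/s},\qquad I+Z/s .$$

We call the $s$ identity layers its *plateau*. The set $S$ may be empty.

### 3.2 Arranging the Coordinates in a Tree

The spare neurons can serve only $k$ coordinates per probe. The remaining coordinates use coordinates with smaller singular values in the same role.

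Cut $[d]$ into $n$ consecutive blocks of size $kN$, the last possibly shorter. Block 1 is the *root*. If $i$ is the $j$th element of block $b\ge2$, its *parent* $\pi i$ is the $j$th element of block $\lfloor b/2\rfloor$. Divide the non-root indices into four *classes* by the parities of $b$ and $\lfloor\log_2b\rfloor$. On each class $S$, the parent map is injective, takes values outside $S$, and satisfies $a_{\pi i}\le a_i$.

**Construction 1.** The network $\theta^\star$ applies the following layers in order.

1. The embedding $\iota$.
2. Twelve *tree probes*, one for each class and each $\xi\in\{-1,0,1\}$, with the parent map as $\pi$.
3. $N$ *root probes* with $\xi=1$. Their sets partition the root into pieces of size at most $k$, and each piece is mapped injectively into the spare coordinates.
4. $L'=L-2-5s(N+12)$ copies of $\hat A^{1/L'}$. Note that $L'\ge s$.
5. The projection $\iota^\top$.

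Each probe has product $I$, so $F(\theta^\star)=\iota^\top\hat A\iota=A$.

## 4 Theory: How Fast Can Well-Conditioned Weights Be?

**The quantity of interest.** Define

$$\Phi(A)=\inf\{\operatorname{cond}K(\theta):\theta\in\mathcal C_\kappa,\ F(\theta)=A\},\qquad \Phi_\Gamma=\sup_{\operatorname{cond}A\le\Gamma}\Phi(A).$$

A lower bound on $\Phi(A)$ applies to every minimizer in $\mathcal C_\kappa$, however it was found. Below, $c_1,c_2,c_3>0$ are absolute constants, and $A_\Gamma=\operatorname{diag}(\Gamma,1,\dots,1)$.

**Theorem 1 (Best conditioning within $\mathcal C_\kappa$).** *Suppose Assumption 1 holds.*

*(a) If $k=0$, then*
$$\Big(1-\frac1d\Big)\frac{\Gamma^2}{\kappa^2}\le\Phi(A_\Gamma)\le\Phi_\Gamma\le\frac{\Gamma^2}{\kappa^2}.$$

*(b) If $0\le k\le d-2$, then $\Phi(A_\Gamma)\ge\Gamma^4/\kappa^{2L+2}$.*

*(c) If $k\ge1$ and $L\ge140L_0$, then*
$$\max\Big\{1,\frac{dL_0}{48kL}\Big\}\le\Phi(A_\Gamma)\le\Phi_\Gamma\le c_1\Big(1+\frac{dL_0}{kL}\Big).$$

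**Proof sketch.** (i) For (a), we test $K$ on $A^{-\top}$, the gradient of the log-determinant. (ii) For (b), a dimension count finds input and output directions that the spare neurons cannot help. (iii) For the lower bound in (c), we show that a window of about $L_0$ layers contributes only $O(k)\lambda_{\max}(K)$ to $K[A_\Gamma^{-\top}]$. (iv) For the upper bound, the root probes measure the root rows of $E$. The tree probes measure each other entry, either directly or relative to its parent entry. Summing along the tree loses a factor $O(n)$. Appendices A and B give the details.

**Interpretation.** Take $\Gamma=\kappa^{L-1}$ with $L$ large. Then $A_\Gamma$ has minimizers in the interior of $\mathcal C_\kappa$, and for $k\le d-2$ all of them have $\operatorname{cond}K\ge\kappa^{2L-6}$. So the factor $\kappa^{2L}$ cannot be improved by more than $\kappa^{O(1)}$, even by choosing the minimizer.

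Now multiply the depth by 140 and keep the target. A square network still has $\operatorname{cond}K=\Omega(\Gamma^2/\kappa^2)$, while width $d+1$ achieves $O(d)$. In the range of (c), bounded conditioning is possible exactly when $kL=\Omega(dL_0)$.

**Remark 1 (Layerwise learning rates).** Rates $\eta_l>0$ replace $K$ by $\sum_l\eta_lK_l$. Rescaling the layers by scalars with product one has the same effect, up to a common factor, and preserves $\mathcal C_\kappa$. So the lower bounds in Theorem 1 hold for these kernels too.

**Consequences for gradient descent.** The next statement needs no restriction on the size of the step.

**Proposition 1 (Almost every run).** *Fix an invertible $A$ and a step size $\eta>0$. For Lebesgue-almost every $\theta(0)$, if gradient descent converges to a global minimizer in $\mathcal C_\kappa$, then*
$$\limsup_{t\to\infty}\mathcal L(\theta(t))^{1/t}\ge1-4/\Phi(A).$$

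For finite times we allow varying step sizes $\eta_t>0$. Call step $t$ *stable* if

$$\eta_t\lambda_{\max}(K(\theta(t)))\le2\quad\text{and}\quad\mathcal L(\theta(t+1))\le\mathcal L(\theta(t))-\tfrac{\eta_t}2\|\nabla\mathcal L(\theta(t))\|^2 .$$

**Theorem 2 (Iteration complexity after a change of target).** *Suppose Assumption 1 holds. Start from $\theta(0)$ with $F(\theta(0))=A$, and run gradient descent on the loss with target $A+\Delta$.*

*(a) Let $k=0$, $A=A_\Gamma$ and $\Delta=\delta A^{-\top}/\|A^{-1}\|_F$, where $0<\delta\le1/8$. Suppose that $\theta(t)\in\mathcal C_\kappa$ and step $t$ is stable for all $t<T$. If $\mathcal L(\theta(T))\le\mathcal L(\theta(0))/16$, then*
$$T\ge\frac{\Gamma^2}{21\kappa^2}.$$

*(b) Let $k\ge1$ and $L\ge140L_0$, and let $A$ have singular values in $[1,\Gamma]$. There are a start $\theta(0)$, a constant step size, and a region $\mathcal R$ with all $\tau_l/\mu_l\le\kappa$ such that the following holds whenever $\|\Delta\|_F\le c_2/d$. All iterates lie in $\mathcal R$, all steps are stable, and*
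$$\mathcal L(\theta(t+1))\le\Big(1-\frac{c_3}{1+dL_0/(kL)}\Big)\mathcal L(\theta(t)).$$

For $\delta\le\min\{1/8,c_2/d\}$, both parts apply to the same task. Theorem 2 and Proposition 1 are proved in Appendices C and D.

## 5 Related Work

**Upper bounds from weight spectra.** The closest work is Wang et al. (2026), whose setting and regions we use. Zhao, Singh and Lucchi (2024) bound the Gauss–Newton condition number from above, using the condition numbers of the partial products $B_l$ and $C_l$. Hardt and Ma (2017) construct near-identity factorizations and prove a gradient lower bound around them. These analyses control each $K_l$ separately. When $\Gamma$ is large, the dominant terms $K_l$ in Construction 1 can be very ill-conditioned, and the gain comes from their covering complementary directions.

**Curvature at global minimizers.** At balanced minimizers, the formula of Arora, Cohen and Hazan (2018) gives $\operatorname{cond}K=(\operatorname{cond}A)^{2-2/L}$. Theorem 1(a) covers unbalanced and non-commuting factorizations as well. Mulayoff and Michaeli (2020) and Fang, Calhoun and Bi (2026) minimize the *largest* Hessian eigenvalue over all minimizers. Our Lemma 1 is a weak form of their estimates; see Theorem 4(i) of the latter paper.

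Min, Vidal and Mallada (2023) show that imbalance between layers bounds the smallest eigenvalue from below. Al Mamun, Prapti and Ameen (2026) prove that bound optimal in the worst case over networks with given imbalances. We know of no earlier result that optimizes $\operatorname{cond}K$ under a cap on the layer condition numbers.

**Width and depth.** Shamir (2019) proves exponential-in-depth training times for scalar networks from standard initializations. Hu, Xiao and Pennington (2020) do so for narrow Gaussian-initialized networks. They and Du and Hu (2019) also prove fast convergence at large width. Those results concern particular initializations, whereas our lower bounds hold at every minimizer in $\mathcal C_\kappa$.

**Tools.** Appendix C.2 uses the standard path-length argument for local convergence, as in Oymak and Soltanolkotabi (2019). Appendix D combines the classical Lyapunov–Perron method with the null-set strategy of Lee et al. (2016), Ahn, Zhang and Sra (2022), and Fang, Calhoun and Bi (2026).

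## 6 Conclusion and Limitations

A common cap on layer condition numbers forces square linear networks to converge slowly on very ill-conditioned targets, at any depth. One spare neuron per hidden layer and a constant factor in depth reduce the best kernel condition number to $O(d)$. From there it falls in inverse proportion to $kL$ until it is bounded.

Theorem 1 does not determine $\Phi_\Gamma$ in general for $1\le k<d$ and $L<140L_0$, and we have not optimized the constants. Theorem 2(b) is local, and we do not claim that random initialization finds the fast minimizers. Like the theorem of Wang et al., our results concern gradient descent on the weights of a linear network. They do not cover the stop-gradient dynamics of the PC layer, adaptive optimizers or transformers, and they do not conflict with the reported experimental gains.

## Appendix A: Proof of Theorem 1(a), (b) and the Lower Bound in (c)

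The proof has three steps.

- **Step 1 (A.1)** bounds $\lambda_{\max}(K)$ from below and settles square networks.
- **Step 2 (A.2)** treats depths near $L_0$.
- **Step 3 (A.3)** limits what a window of layers can gain from $k$ spare neurons.

### A.1 From the Determinant to a Slow Direction

**Lemma 1.** *If all layers are nonzero, then $\lambda_{\max}(K)\ge\|F\|^2\sum_l\|W_l\|^{-2}$.*

*Proof.* Let $u,v$ be top left and right singular vectors of $F$. Then $\|F\|=u^\top B_lW_lC_lv\le\|B_l^\top u\|\,\|W_l\|\,\|C_lv\|$. Also $K_l[uv^\top]=\|B_l^\top u\|^2\|C_lv\|^2$. Sum over $l$. ∎

*Proof of (a).* Let $k=0$ and $\theta\in\mathcal C_\kappa$. Since $F=B_lW_lC_l$, we have $C_lF^{-1}B_l=W_l^{-1}$. By Lemma 1,

$$K[F^{-\top}]=\sum_l\|W_l^{-1}\|_F^2\le d\kappa^2\sum_l\|W_l\|^{-2}\le\frac{d\kappa^2\lambda_{\max}(K)}{\|F\|^2}.\tag{2}$$

Thus every invertible target satisfies $\Phi(A)\ge\|A\|^2\|A^{-1}\|_F^2/(d\kappa^2)$. For $A_\Gamma$ this gives the lower bound.

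For the upper bound, let $A$ be diagonal with entries in $[1,\Gamma]$. Put $\alpha=\log\kappa/\log\Gamma\in[1/L,1/2]$. Take $W_1=\varepsilon A^\alpha$, and $W_l=\varepsilon^{-1/(L-1)}A^{(1-\alpha)/(L-1)}$ for $l\ge2$. This point lies in $\mathcal C_\kappa$, because $(1-\alpha)/(L-1)\le\alpha$. As $\varepsilon\to0$, we have $\varepsilon^2K[E]\to\|A^{1-\alpha}E\|_F^2$. The limit has condition number at most $\Gamma^{2-2\alpha}=\Gamma^2/\kappa^2$. ∎

### A.2 Depths near $L_0$

*Proof of (b).* Let $\theta\in\mathcal C_\kappa$ have product $A_\Gamma$, and put $\nu_l=\sigma_{\min}(W_l)$. The space $V=\operatorname{span}(e_2,\dots,e_d)$ has dimension greater than $k=\dim\ker W_L$. So some unit $v\in V$ has $C_Lv\perp\ker W_L$. The layers $W_1,\dots,W_{L-1}$ are tall or square. Hence, for every $l$,

$$1=\|W_LC_Lv\|\ge\nu_L\|C_Lv\|\ge\nu_L\cdots\nu_l\,\|C_lv\|.$$

The same argument for the transposed network gives a unit $u\in V$ with $1\ge\nu_1\cdots\nu_l\|B_l^\top u\|$ for every $l$. Now $\prod_j\nu_j\ge\Gamma/\kappa^L$, so Lemma 1 yields

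$$\lambda_{\min}(K)\le K[uv^\top]\le\Big(\prod_j\nu_j\Big)^{-2}\sum_l\nu_l^{-2}\le\frac{\kappa^{2L}}{\Gamma^2}\cdot\frac{\kappa^2\lambda_{\max}(K)}{\Gamma^2}.\qquad∎$$

### A.3 Windows of Layers

**Lemma 2.** *Let $\theta\in\mathcal C_\kappa$ have invertible product $A$. For every integer $w\ge1$,*

$$\frac{\|A^{-1}\|_F^2}{\operatorname{cond}K}\le2\Big(3+\frac Lw\Big)k\|A^{-1}\|^2+\frac{2d\kappa^{6w-4}}{\|A\|^2}.$$

*Proof.* **A substitute for the determinant identity.** For every $l$,

$$\sigma_{k+1}(C_lA^{-1}B_l)\le\kappa/\|W_l\|,\tag{3}$$

where singular values are in decreasing order and padded with zeros. Indeed, let $l<L$. The matrix $C_lA^{-1}B_l$ sends $W_lC_lv$ to $C_lv$. So it has norm at most $1/\sigma_{\min}(W_l)$ on the range of $W_lC_l$, which has codimension $k$. The min–max principle gives (3). For $l=L$, apply this to the transposed network.

**Comparing the layers of a window.** Partition $\{2,\dots,L-1\}$ into $\lceil(L-2)/w\rceil$ intervals of length at most $w$, and add $\{1\}$ and $\{L\}$. This gives at most $3+L/w$ *windows*. Fix a window $\mathcal I$ with first index $a$, and put

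$$K_{\mathcal I}=\sum_{l\in\mathcal I}K_l,\quad h_{\mathcal I}=\sum_{l\in\mathcal I}\|W_l\|^{-2},\quad\omega=\kappa^{w-1},\quad\lambda=\lambda_{\max}(K).$$

Write $B=B_a$ and $C=C_a$. For $l\in\mathcal I$,

$$B_l^\top EC_l^\top=W_{l:a+1}^{-\top}\,(B^\top EC^\top)\,W_{l-1:a}^\top .$$

The outer factors are square. They multiply the Frobenius norm by a number between $\omega^{-1}\|W_a\|/\|W_l\|$ and $\omega\|W_a\|/\|W_l\|$. Define $x>0$ by $x^2=\omega^2h_{\mathcal I}\|W_a\|^2/\lambda$. Then

$$\omega^{-4}\lambda x^2K_a\preceq K_{\mathcal I}\preceq\lambda x^2K_a,\qquad K_{\mathcal I}\preceq\lambda I.\tag{4}$$

Since $\lambda_{\max}(K_a)=\|B\|^2\|C\|^2$, it follows that $x\|B\|\|C\|\le\omega^2$.

**Testing on $A^{-\top}$.** Choose orthonormal bases with $BB^\top u_i=\beta_i^2u_i$ and $C^\top Cv_j=\gamma_j^2v_j$. Here $\beta_i,\gamma_j>0$, because $A$ is invertible. The matrices $u_iv_j^\top$ diagonalize $K_a$, with eigenvalues $\beta_i^2\gamma_j^2$. Let $G_{ij}=u_i^\top A^{-\top}v_j$.

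Write $A^{-\top}=E'+E''$, where $E'$ collects the components with $x\beta_i\gamma_j\le1$. We have $K_{\mathcal I}[A^{-\top}]\le2K_{\mathcal I}[E']+2K_{\mathcal I}[E'']$. Applying the first upper bound in (4) to $E'$ and the second to $E''$ gives

$$K_{\mathcal I}[A^{-\top}]\le2\lambda\sum_{i,j}\min\{1,x\beta_i\gamma_j\}^2G_{ij}^2 .$$

We bound these weights by a product. Put

$$f_i=\min\{1,\omega^2\beta_i/\|B\|\},\qquad g_j=\min\{1,x\|B\|\gamma_j\}.$$

Then $f_ig_j\ge\min\{1,x\beta_i\gamma_j\}$. If $g_j<1$, this follows from $f_i\ge\beta_i/\|B\|$. If $g_j=1$, it follows from $\omega^2/\|B\|\ge x\gamma_j$. Therefore $K_{\mathcal I}[A^{-\top}]\le2\lambda\|Y\|_F^2$, where $Y_{ij}=f_iG_{ij}g_j$.

Since $f_i,g_j\le1$, we have $\|Y\|\le\|A^{-1}\|$. The matrix $(\beta_iG_{ij}\gamma_j)$ has the same nonzero singular values as $CA^{-1}B$. We obtain $Y$ from it by scaling rows by at most $\omega^2/\|B\|$ and columns by at most $x\|B\|$. By (3),

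$$\sigma_{k+1}(Y)^2\le\frac{\omega^4x^2\kappa^2}{\|W_a\|^2}=\frac{\kappa^{6w-4}h_{\mathcal I}}\lambda .$$

Since $\|Y\|_F^2\le k\|Y\|^2+d\,\sigma_{k+1}(Y)^2$, we get

$$K_{\mathcal I}[A^{-\top}]\le2\lambda k\|A^{-1}\|^2+2d\kappa^{6w-4}h_{\mathcal I}.$$

Sum over the windows. The left sides add up to at least $\lambda_{\min}(K)\|A^{-1}\|_F^2$, and $\sum_{\mathcal I}h_{\mathcal I}\le\lambda/\|A\|^2$ by Lemma 1. ∎

*Proof of the lower bound in (c).* Let $w$ be the largest integer with $\kappa^{6w-4}\le\Gamma$. Then $w\ge1$ and $L_0\le6w+2\le8w$. For $A=A_\Gamma$ we have $\|A^{-1}\|=1$ and $\|A^{-1}\|_F^2\ge d/2$. Also $d\kappa^{6w-4}/\Gamma^2\le d/\Gamma\le k$. Lemma 2 gives

$$\frac1{\operatorname{cond}K}\le\frac{4k}d\Big(4+\frac{8L}{L_0}\Big)\le\frac{48kL}{dL_0}.\qquad∎$$

## Appendix B: Proof of the Upper Bound in Theorem 1(c)

**Lemma 3.** *In Construction 1, the singular values of each layer lie in an interval that contains $1$ and has endpoint ratio at most $H^{1/s}\le\kappa^{3/4}$. Moreover,*

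$$\frac{sH^2}{12n}\,I\preceq K(\theta^\star)\preceq1140\,sH^2\,I .$$

The lemma gives $\theta^\star\in\mathcal C_\kappa$ and $\operatorname{cond}K(\theta^\star)\le13680\,n$. With (1), this proves the upper bound. We prove the lemma in three steps.

### B.1 Conditioning of the Layers

Up to a permutation of coordinates, $I\pm Z/s$ is a direct sum of an identity and $2\times2$ shears. A shear with off-diagonal entry $2y$ has singular values $\sqrt{1+y^2}\pm|y|$. So the singular values of $I\pm Z/s$ lie in $[e^{-1/(2s)},e^{1/(2s)}]$, and $e<2^{3/2}\le H$.

The singular values of $D^{1/s}$ lie in $[H^{-1/s},1]$. Those of $D^{-1/s}$ and $\hat A^{1/L'}$ lie in $[1,H^{1/s}]$. The remaining layers have all singular values equal to one. Finally, $H^{1/s}\le\Gamma^{3/(4L_0)}\le\kappa^{3/4}$.

### B.2 The Largest Eigenvalue

Every initial segment of a probe has product $M=D^\alpha(I-\beta Z)$ for some $\alpha,\beta\in[0,1]$. Its inverse is $(I+\beta Z)D^{-\alpha}$. For all $\gamma\in[0,1]$,

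$$\|M\|\le2,\qquad\|\hat A^\gamma M^{-1}\|\le2H.\tag{5}$$

For the second bound, note that $\hat A^\gamma D^{-\alpha}$ and $\hat A^\gamma ZD^{-\alpha}$ have at most one nonzero entry in each row and column. These entries have modulus at most $H$, because $1\le a_{\pi i}\le a_i\le H$.

For a layer $l$ of a probe, let $M$ and $M'$ be the segment products before and after it. Then $C_l=M\iota$ and $B_l=\iota^\top\hat AM'^{-1}$. There are three kinds of layer.

- **Tree probes.** By (5), $K_l\preceq16H^2I$. These $60s$ layers contribute at most $960sH^2$.
- **Root probes.** Here $\iota^\top\hat AZ=0$, so $B_lB_l^\top\preceq\Gamma^2I+H^2P_S$, where $P_S$ projects onto the coordinates in $S$. Thus $K_l[E]\le4\Gamma^2\|E\|_F^2+4H^2\|P_SE\|_F^2$. The sets $S$ are disjoint, so the total contribution is at most $20s(N\Gamma^2+H^2)\le40sH^2$.
- **Other layers.** Each has $\|B_l\|\|C_l\|\le\Gamma$. By (1), they contribute at most $L\Gamma^2\le140sH^2$.

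The sum is at most $1140sH^2$.

### B.3 The Smallest Eigenvalue

We keep only the plateau layers. On a plateau,

$$B=\iota^\top\hat A(I+Z)D^{-1},\qquad C=D(I-Z)\iota .$$

Put $r_i=a_{\pi i}/a_i\le1$. For $i\in S$, column $i$ of $B$ is $H\iota^\top(e_i+\xi r_ie_{\pi i})$. For $j\in S$, row $\pi j$ of $C$ is $(e_{\pi j}-\xi e_j)^\top\iota$. For $j\notin S\cup\pi(S)$, row $j$ of $C$ is $e_j^\top\iota$. We read off entries of $H^{-1}B^\top EC^\top$ in the rows $i\in S$.

- **Root probe.** Entry $(i,j)$ is $E_{ij}$ for $j\in[d]\setminus S$. Entry $(i,\pi j)$ is $-E_{ij}$ for $j\in S$.
- **Tree probe with $\xi=0$.** Entry $(i,j)$ is $E_{ij}$ for $j\in[d]\setminus S$.
- **Tree probes with $\xi=\pm1$.** For $j\in S$, entry $(i,\pi j)$ is
$$(E_{i,\pi j}-r_iE_{\pi i,j})-\xi\,(E_{ij}-r_iE_{\pi i,\pi j}).$$
The squares for the two signs add up to at least $(E_{ij}-r_iE_{\pi i,\pi j})^2$.

Define $(\mathcal TE)_{ij}=r_iE_{\pi i,\pi j}$ if $i$ and $j$ belong to the same class, and $(\mathcal TE)_{ij}=0$ otherwise. The four classes and the $N$ root pieces partition $[d]$, and each plateau has $s$ layers. Hence

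$$K[E]\ge sH^2\|E-\mathcal TE\|_F^2 .$$

Each entry $E_{i'j'}$ appears in at most two entries of $\mathcal TE$. Indeed, $i'$ has at most two children $i$, and the class of $i$ contains at most one child of $j'$. So $\|\mathcal T\|\le\sqrt2$.

The tree has height $h=\lfloor\log_2n\rfloor$, and $\mathcal TE$ vanishes on the root rows. So $\mathcal T^{h+1}=0$, and

$$\|(I-\mathcal T)^{-1}\|\le\sum_{j=0}^h2^{j/2}\le\frac{\sqrt{2n}}{\sqrt2-1}\le\sqrt{12n}.$$

Thus $K[E]\ge sH^2\|E\|_F^2/(12n)$, which proves Lemma 3. ∎

## Appendix C: Proof of Theorem 2

Write $F_t=F(\theta(t))$, $E_t=F_t-A-\Delta$, $g_t=\nabla\mathcal L(\theta(t))$ and $\delta=\|\Delta\|_F$.

### C.1 Square Networks

**The determinant must grow.** The hypothesis gives $\|E_T\|_F\le\delta/4$. Put $Y=A^{-1}(\Delta+E_T)$, so that $F_T=A(I+Y)$. Then

$$\|Y\|_F\le\tfrac54\delta<\tfrac12,\qquad\operatorname{tr}Y\ge\tfrac34\delta\|A^{-1}\|_F .$$

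We have $|\operatorname{tr}Y^j|\le\|Y\|_F^j$ for $j\ge2$. The logarithmic series therefore gives $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2$. Also $\|Y\|_F^2\le\delta/4$ and $\|A^{-1}\|_F\ge\sqrt{d/2}\ge1$. Hence

$$\log|\det F_T|-\log|\det F_0|\ge\tfrac\delta2\sqrt{d/2}.\tag{6}$$

**It grows slowly.** For invertible $W$ and any $U$ of the same size,

$$\log|\det(W+U)|-\log|\det W|\le\sum_i\sigma_i(W^{-1}U)\le\|W^{-1}\|_F\|U\|_F .$$

The loss does not increase, so $\|F_t\|\ge\Gamma-2\delta\ge7\Gamma/8$. Sum the last display over the layers, and use Cauchy–Schwarz, (2) and stability:

$$\log|\det F_{t+1}|-\log|\det F_t|\le\frac{\kappa\sqrt{d\,\lambda_{\max}(K(\theta(t)))}}{\|F_t\|}\,\eta_t\|g_t\|\le\frac{8\kappa\sqrt{2d}}{7\Gamma}\sqrt{\eta_t}\,\|g_t\| .$$

Stability also gives $\sum_{t<T}\eta_t\|g_t\|^2\le2\mathcal L(\theta(0))=\delta^2$. So the total growth is at most $8\kappa\delta\sqrt{2dT}/(7\Gamma)$. Comparing with (6) gives $\sqrt T\ge7\Gamma/(32\kappa)$, which proves (a). ∎

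### C.2 Networks with a Spare Neuron

Take $\theta(0)=\theta^\star$, and put

$$\varsigma^2=\frac{sH^2}{12n},\qquad\Lambda=1140sH^2,\qquad\rho=\frac{\varsigma}{128H^2L},\qquad\eta=\frac1{6\Lambda}.$$

By (1), $\varsigma\rho/8=s/(12288\,nL)\ge c_2/d$ for an absolute $c_2>0$. So we may assume $\delta\le\varsigma\rho/8$.

**Derivatives near $\theta^\star$.** Deleting $j\ge1$ layers from $\theta^\star$ leaves $j+1$ runs, some possibly empty. We claim that the norms of their products multiply to at most $2(4H)^j$.

If the first run extends beyond the probes, these norms multiply to at most $\Gamma$. Otherwise the first run has norm at most $2$. Up to a final factor $\iota^\top$, each other run has the form $M'M^{-1}$, $\hat A^\gamma M^{-1}$ or $\hat A^\gamma$, where $M,M'$ are products of initial segments of probes. By (5), its norm is at most $4H$. This proves the claim.

For a parameter direction $U$, put $|U|_1=\sum_l\|U_l\|_F\le\sqrt L\|U\|$. By the claim,

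$$\|D^jF(\theta^\star)[U^1,\dots,U^j]\|_F\le2\prod_{i=1}^j\big(4H|U^i|_1\big).$$

Let $\mathcal B$ be the closed ball of radius $\rho$ about $\theta^\star$. Since $4H\sqrt L\rho\le1/2$, Taylor expansion gives the same bound on $\mathcal B$, with $2$ replaced by $2e^{1/2}<4$. So on $\mathcal B$ the derivative of $F$ in any one layer has norm at most $16H$, and $\|D^2F\|\le64H^2L$.

With Lemma 3, it follows that on $\mathcal B$

$$\tfrac14\varsigma^2I\preceq K\preceq4\Lambda I,\qquad\|\nabla^2\mathcal L\|\le4\Lambda+64H^2L\,(\delta+2\sqrt\Lambda\,\rho)\le6\Lambda .$$

**Convergence.** We show by induction that the path up to time $t$ has length at most $(4/\varsigma)(\delta-\|E_t\|_F)$, which is at most $\rho/2$. Given this at time $t$, the next step has length at most $2\eta\sqrt\Lambda\,\delta\le\rho/2$. So it stays in $\mathcal B$, and it is stable by the descent lemma. Since $\|g_t\|\ge\varsigma\|E_t\|_F/2$,

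$$\|E_t\|_F^2-\|E_{t+1}\|_F^2\ge\eta\|g_t\|^2\ge\tfrac\varsigma2\|E_t\|_F\cdot\eta\|g_t\| .$$

Thus $\eta\|g_t\|\le(4/\varsigma)(\|E_t\|_F-\|E_{t+1}\|_F)$, which completes the induction. The same inequalities give

$$\mathcal L(\theta(t+1))\le\Big(1-\frac{\varsigma^2}{24\Lambda}\Big)\mathcal L(\theta(t)).$$

Since $\Lambda/\varsigma^2=13680\,n$, (1) gives the stated rate.

**The layers stay well-conditioned.** Each layer moves in total by at most

$$16H\sum_t\eta\|E_t\|_F\le16H\cdot\frac2\varsigma\cdot\frac\rho2=\frac1{8HL}.$$

Its initial singular values are at least $1/H$, so each changes by a relative amount at most $1/(8L)$. Widen the intervals of Lemma 3 by this relative amount to obtain $[\mu_l,\tau_l]\ni1$. Then $\tau_l/\mu_l\le\kappa^{3/4}e^{1/L}\le\kappa$, because $\log\kappa\ge(\log2)/L_0\ge4/L$. This proves (b). ∎

## Appendix D: Proof of Proposition 1

Let $\Psi(\theta)=\theta-\eta\nabla\mathcal L(\theta)$, and let $E=F(\theta)-A$ be the residual.

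**Preimages of null sets are null.** At a global minimizer, $\det D\Psi=\det(I-\eta K)$. Replacing $(W_1,W_L)$ by $(\varepsilon W_1,W_L/\varepsilon)$ multiplies $K_1$ by $\varepsilon^{-2}$. For small $\varepsilon$ this makes $K\succ I/\eta$, so the polynomial $\det D\Psi$ is not identically zero. Thus $\Psi$ is a local diffeomorphism outside a closed null set, and the claim follows.

**Fast orbits are locally null.** Fix $q\in(0,1)$. Call a global minimizer $\theta^\circ$ *$q$-slow* if $M=I-\eta K(\theta^\circ)$ has an eigenvalue of modulus above $q$ and none of modulus exactly $q$. Let $V_+\ne0$ and $V_-$ be the spectral subspaces of $M$ for moduli above and below $q$.

Since $K(\theta^\circ)\succ0$, we can complete $E$ to smooth coordinates $(E,z)$ centered at $\theta^\circ$. Points with $E=0$ are fixed, so

$$\Psi(E,z)=\big(P(E,z)E,\ z+Q(E,z)E\big),$$

with smooth operator-valued maps $P,Q$ and $P(0,0)=M$. For small $\varepsilon>0$, let $\Omega$ be the closed set of points whose orbits satisfy $\|E_t\|_F\le\varepsilon q^t$ and $\|z_t\|\le\varepsilon$ for all $t\ge0$.

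Take two points of $\Omega$ that differ only in the $V_+$ component of $E$. Let $(u_t,v_t)$ be the difference of their orbits. Both $a=\sup_tq^{-t}\|u_t\|_F$ and $b=\sup_t\|v_t\|$ are finite. With constants independent of $\varepsilon$ and $t$,

$$y_t:=u_{t+1}-Mu_t=O\big(\varepsilon q^t(a+b)\big),\qquad v_{t+1}-v_t=O\big(q^t(a+\varepsilon b)\big).$$

Since $v_0=0$, we get $b=O(a+\varepsilon b)$. Denote components in $V_\pm$ by superscripts. We have $u_0^-=0$ and $M^{-t}u_t^+\to0$, so

$$u_t^-=\sum_{j<t}M^{t-1-j}y_j^-,\qquad u_t^+=-\sum_{j\ge t}M^{t-1-j}y_j^+ .$$

Summing the geometric series gives $a=O(\varepsilon(a+b))$. For small $\varepsilon$, the two estimates force $a=b=0$. So $\Omega$ meets each translate of $V_+$ in at most one point, and it is null by Fubini's theorem.

**From local to global.** Suppose an orbit converges to a minimizer in this chart with $\|z\|<\varepsilon$, and that $\limsup_t\|E_t\|_F^{1/t}<q$. Then the orbit eventually enters $\Omega$. For each rational $q$, countably many such neighborhoods cover all $q$-slow minimizers. The union of all iterated preimages of the corresponding sets $\Omega$, over all rational $q$, is null.

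Take an orbit that starts outside this union and converges to a global minimizer $\theta^\infty$. Then

$$\limsup_t\|E_t\|_F^{1/t}\ge\min\{1,\|I-\eta K(\theta^\infty)\|\}.$$

Otherwise $\theta^\infty$ would be $q$-slow for some rational $q$ strictly between the two sides, and the orbit would start in the null set.

For every $\eta$, the right side is at least $(\chi-1)/(\chi+1)$, where $\chi=\operatorname{cond}K(\theta^\infty)$. Squaring gives $\limsup_t\mathcal L(\theta(t))^{1/t}\ge1-4/\chi$. If $\theta^\infty\in\mathcal C_\kappa$, then $\chi\ge\Phi(A)$. ∎
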